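# Sharp Error Bounds for Token-weighted Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-weighted Direct Preference Optimization (TwDPO) fits a heuristic policy in place of the true optimum of a token-weighted reinforcement learning objective. Huang et al. (2026) bound the total variation distance between the two by $O(\sqrt{\delta CL})$. Here $\delta$ bounds the deviation of the weights from one, $C$ bounds the token log-ratios to the reference model, and $L$ measures expected response length. We prove the bound $2\delta\sqrt L$ for nonnegative weights, with no assumption on log-ratios, as a special case of a bound that needs no uniform control of the weights either. Under both original assumptions, the worst-case distance on responses of length $L\ge2$ is $\Theta(\min\{1,\min(\delta,C)\sqrt L\})$. For finite response sets, normalized weights and $0<\delta<1$, we also find the optimal constants. The distance is at most $\frac12\delta\sqrt L+7\delta^2L$, and $\frac12$ cannot be lowered. The worst-case KL divergence per token is exactly the positive root of $\kappa=\log\cosh(\kappa/\delta)$.

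## 1 Introduction

Direct Preference Optimization (DPO; Rafailov et al., 2023) rests on a closed form for the optimum of a KL-regularized objective. TwDPO (Huang et al., 2026) gives each token log-ratio its own weight. A weight may depend on the whole response, as a judge's attention does, and the closed form then fails. The policy $q$ targeted by the preference loss can differ from the maximizer $p$ of the weighted objective.

Huang et al. compare each of these policies with the unweighted DPO optimum and obtain $D_{\rm TV}(p,q)=O(\sqrt{\delta CL})$. To our knowledge, this is the best guarantee available for general weights. It comes without a lower bound, and it takes the existence of $q$ for granted.

We compare $p$ with $q$ directly, which eliminates the reward and the reference model from the problem. Write $L=\mathbb E_p|y|$. For finite response sets we prove the following.

- **A linear rate without the log-ratio assumption.** For nonnegative weights, $D_{\rm TV}(p,q)\le2\sqrt\Phi\le2\delta\sqrt L$, where $\Phi$ is an average divergence of the weights from uniform (Theorem 1). For positive weights, $q$ always exists and is unique (Lemma 1).
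- **The exact first-order term.** For positive weights, $D_{\rm TV}(p,q)$ is half the mean absolute value of an explicit martingale, up to an error of $7\delta^2L$ (Theorem 2).
- **KL bounds for $\delta<1$.** For normalized weights, $D_{\rm KL}(p\|q)\le\kappa(\delta)L$. A second bound replaces the length by the entropy of $p$ (Theorem 3).
- **Matching lower bounds.** Under both original assumptions, the correct dependence is $\min(\delta,C)$ in place of $\sqrt{\delta C}$ (Theorem 4). The constants $\frac12$ and $\kappa(\delta)$ are optimal (Theorem 5).

## 2 Methodology

After fixing notation (§2.1) and recalling the earlier guarantee (§2.2), we rewrite the objective around the heuristic policy (§2.3). We then relate token-level distances to total variation (§2.4).

### 2.1 Notations

We fix a prompt and omit it. By Jensen's inequality, our upper bounds also hold on average over prompts, with $\Phi,V,L,N$ replaced by their averages.

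Responses form a finite prefix-free set $\mathcal Y$ of nonempty token strings, as they do for any model with a length cap. No constant depends on the cap or on the vocabulary size. A policy $\pi$ is a distribution on $\mathcal Y$. We write $\pi(s)$ for the probability of a prefix $s$, and $\pi_t=\pi(y^t\mid y^{<t})$. The reference policy $\pi_{\rm ref}$ has full support.

Sums over $t$ run from $1$ to $|y|$. The symbol $\mathbb E_t$ denotes expectation given the first $t$ tokens, under the policy being discussed. The first $t-1$ tokens determine whether $t\le|y|$.

The weights $w_t=w_t(y)\ge0$ are arbitrary fixed functions of the entire response, and $\epsilon_t=w_t-1$. They are *normalized* if $\sum_t\epsilon_t(y)=0$ for every $y$. TwDPO uses $w_t=|y|a^t$ for a probability vector $a$, so its weights are normalized.

### 2.2 Preliminaries

Given a reward $r$ and $\beta>0$, the token-weighted objective is
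$$J(\pi)=\mathbb E_\pi\Big[r(y)-\beta\sum_tw_t\log\frac{\pi_t}{\pi_{{\rm ref},t}}\Big].$$
It is continuous on the simplex, because $|\pi(y)\log\pi_t|\le|\pi(y)\log\pi(y)|$. Throughout, $p$ is any maximizer of $J$.

The *heuristic policy* is a full-support policy $q$ such that, for some constant $Z>0$,
$$\sum_tw_t\log\frac{q_t}{\pi_{{\rm ref},t}}=\frac{r(y)}\beta-\log Z\qquad\text{for all }y.\tag{1}$$
Huang et al. write $\pi_{\rm opt}$ for $p$ and $\tilde\pi^*$ for $q$. Let $\pi_{\rm DPO}\propto\pi_{\rm ref}\,e^{r/\beta}$. Their analysis uses two assumptions, which we impose only where stated.

**Assumption 1.** $|\epsilon_t(y)|\le\delta$ for all $y$ and $t$.

**Assumption 2.** $|\log(\pi_t/\pi_{{\rm ref},t})|\le C$ for all $y$, $t$ and $\pi\in\{p,q,\pi_{\rm DPO}\}$.

Let $L,L_q,L_{\rm DPO}$ be the expected lengths under $p,q,\pi_{\rm DPO}$. Under both assumptions, their Theorem 1 gives
$$D_{\rm TV}(p,q)\le\sqrt{\delta C/2}\,\Big(\sqrt{L_{\rm DPO}+L}+\sqrt{L_{\rm DPO}+L_q}\Big).\tag{2}$$

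Equation (1) is a nonlinear system, so its solvability needs an argument. Appendix A supplies one.

**Lemma 1 (Existence and Uniqueness).** *If all weights are positive, exactly one pair $(q,Z)$ satisfies (1).*

If some weights vanish, we suppose, as (2) does, that a solution $q$ is given.

### 2.3 Centering the Objective at the Heuristic Policy

For a policy $\pi$, put $h_t=\log(\pi_t/q_t)$ and $u_t=e^{-h_t}$. Then $\mathbb E_{t-1}u_t\le1$, with equality if $\pi$ has full support. Using (1) to eliminate $r$ from $J$ gives
$$F(\pi):=\mathbb E_\pi\sum_tw_th_t=\frac{J(q)-J(\pi)}\beta.\tag{3}$$
Thus $p$ minimizes $F$, and $F(p)\le F(q)=0$.

Let $\phi(w)=w\log w-w+1$, with $\phi(0)=1$. We measure the nonuniformity of the weights by
$$\Phi=\mathbb E_p\sum_t\phi(w_t),\qquad V=\mathbb E_p\sum_t\epsilon_t^2.$$
Since $\log w\le w-1$, we have $0\le\Phi\le V$. Assumption 1 gives $V\le\delta^2L$. For TwDPO weights, $\Phi=\mathbb E_p\big[|y|\,D_{\rm KL}(a\,\|\,\text{uniform})\big]$.

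We also use
$$M(y)=\sum_t\big(\mathbb E_tw_t-\mathbb E_{t-1}w_t\big),$$
with conditional expectations taken under $p$. Each summand records how much a token changes the forecast of its own weight. The summands are martingale differences, and they are unchanged if $w_t$ is replaced by $\epsilon_t$. Therefore
$$\mathbb E_pM=0,\qquad\mathbb E_pM^2\le V.\tag{4}$$
Differentiating $F$, as we do in Appendix B, shows that $M$ is exactly the term missing from (1).

**Lemma 2 (Optimality Equation).** *If all weights are positive, then $p$ has full support and*
$$\sum_tw_t\log\frac{p_t}{q_t}+M(y)=F(p)\qquad\text{for all }y.\tag{5}$$

### 2.4 From Token Distances to Total Variation

Define the accumulated squared Hellinger distance
$$A(\pi)=\sum_s\pi(s)\sum_b\Big(\sqrt{\pi(b\mid s)}-\sqrt{q(b\mid s)}\Big)^2=2\,\mathbb E_\pi\sum_t(1-\sqrt{u_t}),$$
where $s$ ranges over proper prefixes and $b$ over next tokens.

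Suppose first that $\pi$ has full support. Then $A(\pi)=\mathbb E_\pi\sum_t(1-\sqrt{u_t})^2$. For $U,u>0$,
$$\frac1{1+Uu}-\frac1{1+U}=-\frac{U(u-1)}{(1+U)^2}+\frac{U^2(u-1)^2}{(1+U)^2(1+Uu)}.$$
Cauchy–Schwarz gives $(1+\sqrt u)^2\le(1+Uu)(1+1/U)$, so the last term is at most $(1-\sqrt u)^2$.

Apply this with $U=\prod_{j<t}u_j$ and $u=u_t$, and sum over $t$. The linear terms have mean zero. With $W=q(y)/\pi(y)$, we get $\mathbb E_\pi[1/(1+W)]-\frac12\le A(\pi)$. Since $\mathbb E_\pi W=1$,
$$\mathbb E_\pi\frac{(1-W)^2}{1+W}=\mathbb E_\pi\Big[W-3+\frac4{1+W}\Big]\le4A(\pi).$$
A second use of Cauchy–Schwarz gives $4D_{\rm TV}(\pi,q)^2=(\mathbb E_\pi|1-W|)^2\le8A(\pi)$. Both $D_{\rm TV}$ and $A$ are continuous in the next-token probabilities of $\pi$, so the full-support condition can be dropped.

**Lemma 3 (Hellinger Bound).** *Every policy $\pi$ satisfies $D_{\rm TV}(\pi,q)^2\le2A(\pi)$.*

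## 3 Results

We prove the general bound (§3.1), identify its first-order term (§3.2), and bound the KL divergence (§3.3). We then show that the rate (§3.4) and the constants (§3.5) are optimal.

### 3.1 Main Results

For $\omega\ge0$ and $s>0$, minimizing over $s$ shows that
$$1-s\le-\omega\log s+\phi(\omega).\tag{6}$$
Let $v_t=v(y^{<t})\ge v_0>0$ be any baseline that depends only on the prefix. Take $s=\sqrt{u_t}$ and $\omega=w_t/v_t$ in (6), and multiply by $2v_t$:
$$2v_t(1-\sqrt{u_t})\le w_th_t+2v_t\phi(w_t/v_t).$$
The prefix determines $v_t$, and $\mathbb E_{t-1}[1-\sqrt{u_t}]\ge0$. Summing and taking expectations therefore gives
$$v_0A(\pi)\le F(\pi)+2\,\mathbb E_\pi\sum_tv_t\phi(w_t/v_t).\tag{7}$$
Taking instead $\pi=p$, $s=u_t$ and $\omega=w_t$ in (6) gives $F(p)\ge-\Phi$. Together with (3) and Lemma 3, these inequalities prove our main theorem.

**Theorem 1 (Linear Error Bound).** *Let the weights be nonnegative and let $q$ satisfy (1). Then*
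$$D_{\rm TV}(p,q)\le2\sqrt\Phi\le2\sqrt V,\qquad0\le J(p)-J(q)\le\beta\Phi.$$
*In particular, Assumption 1 alone gives*
$$D_{\rm TV}(p,q)\le2\delta\sqrt L.$$
*More generally, for every policy $\pi$ and every prefix-dependent baseline $v_t\ge v_0>0$,*
$$D_{\rm TV}(\pi,q)^2\le\frac4{v_0}\,\mathbb E_\pi\sum_tv_t\phi\Big(\frac{w_t}{v_t}\Big)+\frac{2\,(J(q)-J(\pi))}{\beta v_0}.\tag{8}$$

The first bound is (8) with $\pi=p$ and $v\equiv1$. It uses only $J(p)\ge J(q)$, so it also holds for a maximizer over any policy class that contains $q$. If the weights are positive and depend only on the prefix, the choice $v=w$ gives $p=q$, however large $\delta$ is.

**Unbounded lengths.** The bound $2\sqrt\Phi$ remains valid over a finite vocabulary without a length cap, provided that $\mathbb E_p\sum_t|w_th_t|<\infty$. Assumptions 1 and 2 imply this condition when $L<\infty$. To see the extension, apply Lemma 3 and (7) to the first $T$ tokens and let $T\to\infty$. The truncated $F$ converges by dominated convergence, while the truncated $\Phi$ and $D_{\rm TV}$ increase to their full values.

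### 3.2 The First-Order Term

Let the weights be positive, and take $\pi=p$ in the definitions of $h_t$ and $u_t$. Put
$$H=\sum_th_t,\qquad R=\sum_t\epsilon_th_t,\qquad g(x)=(1-e^{-x})_+.$$
Then $D_{\rm TV}(p,q)=\mathbb E_pg(H)$, and (5) reads $H=-M+F(p)-R$. The function $g$ is 1-Lipschitz with values in $[0,1]$, so
$$|g(H)-g(-M)|\le|F(p)|+\min(1,|R|).$$
We have $|\epsilon h|\le\epsilon^2+h^2/4$ and $|1-e^{-x}|\ge(1-e^{-1})\min(1,|x|)$. Since $(1-e^{-1})^{-2}<2.6$, it follows that
$$\min(1,|R|)\le\sum_t\epsilon_t^2+\sum_t\min(1,h_t^2/4)\le\sum_t\epsilon_t^2+2.6\sum_t(1-\sqrt{u_t})^2.$$
By (7) with $v\equiv1$, we have $A(p)\le2V-|F(p)|$. Hence
$$\mathbb E_p|g(H)-g(-M)|\le|F(p)|+V+2.6\,(2V-|F(p)|)\le6.2V.$$
Finally, $|g(x)-x_+|\le x^2/2$. By (4), $\mathbb E_pg(-M)$ is therefore within $V/2$ of $\mathbb E_p(-M)_+=\frac12\mathbb E_p|M|$. Adding the two errors gives the expansion.

**Theorem 2 (First-Order Expansion).** *If all weights are positive, then*
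$$\Big|D_{\rm TV}(p,q)-\tfrac12\mathbb E_p|M|\Big|\le7V,\qquad\text{and hence}\qquad D_{\rm TV}(p,q)\le\tfrac12\sqrt V+7V.$$
*Under Assumption 1 with $\delta<1$, the distance is at most $\frac12\delta\sqrt L+7\delta^2L$.*

To first order, the error of TwDPO comes only from the influence of each token on its own expected weight.

### 3.3 Bounding the KL Divergence

Suppose that Assumption 1 holds with $0<\delta<1$, and write $K=D_{\rm KL}(p\|q)=\mathbb E_p\sum_th_t$. On $(0,\infty)$, the function $z^{-1}\log\cosh z$ increases strictly from $0$ to $1$. Let $z_\delta$ be the point where it equals $\delta$, and set $\kappa(\delta)=\delta z_\delta$. This is the unique positive root of
$$\kappa=\log\cosh(\kappa/\delta).$$
It satisfies $\kappa(\delta)=2\delta^2+O(\delta^4)$ as $\delta\to0$, and $\kappa(\delta)\sim(\log2)/(1-\delta)$ as $\delta\to1$.

**A bound per token.** Suppose that the weights are normalized. Let $\langle f\rangle=L^{-1}\mathbb E_p\sum_tf_t$, which is a probability average over tokens, and let $\xi_t=\epsilon_t/\delta$. Then $|\xi_t|\le1$ and $\langle\xi\rangle=0$, so $1+\xi$ and $1-\xi$ are both probability densities for this average. Applying Jensen's inequality to each gives
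$$1=\langle e^{-h}\rangle=\tfrac12\langle(1+\xi)e^{-h}\rangle+\tfrac12\langle(1-\xi)e^{-h}\rangle\ge e^{-\langle h\rangle}\cosh\langle\xi h\rangle.$$
The inequality $F(p)\le0$ says that $\langle h\rangle+\delta\langle\xi h\rangle\le0$. Since $\langle h\rangle=K/L\ge0$, we obtain
$$\log\cosh\frac K{\delta L}\le\frac KL,$$
and thus $K\le\kappa(\delta)L$.

**A bound without the length.** Normalization is not needed here. At a prefix $s$, let $b^*$ be a most likely token under $p$, and put
$$m_s=1-p(b^*\mid s),\qquad k_s=D_{\rm KL}\big(p(\cdot\mid s)\,\|\,q(\cdot\mid s)\big).$$
The sum $N=\sum_sp(s)m_s$ is the expected number of non-greedy tokens. Since $m_s\le-\log p(b^*\mid s)$, the chain rule shows that $N$ is at most the Shannon entropy ${\rm Ent}(p)$.

Write $h_-=\max(-h,0)$ and take expectations over the next token. We have $k_s=\mathbb E[u-1-\log u]$, and the integrand dominates both $h_-^2/2$ and $(1-u)_+^2/2$. There are two cases.

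- If $u(b^*)\le1$, then $h_-$ vanishes at $b^*$. Cauchy–Schwarz gives $\mathbb Eh_-\le\sqrt{2m_sk_s}$.
- If $u(b^*)>1$, then $(1-u)_+$ vanishes at $b^*$. Hence $\mathbb Eh_-\le\mathbb E(u-1)_+=\mathbb E(1-u)_+\le\sqrt{2m_sk_s}$.

Summing over prefixes and using Cauchy–Schwarz gives $\mathbb E_p\sum_t(h_t)_-\le\sqrt{2NK}$. From $F(p)\le0$ we conclude that
$$K\le\delta\,\mathbb E_p\sum_t|h_t|\le\delta K+2\delta\sqrt{2NK}.$$
Solving for $K$ and applying Pinsker's inequality proves part (b) below.

**Theorem 3 (KL Bounds).** *Let Assumption 1 hold with $0<\delta<1$.*

*(a) If the weights are normalized, then $D_{\rm KL}(p\|q)\le\kappa(\delta)L$.*

*(b) With $N\le\min\{L,{\rm Ent}(p)\}$ as above,*
$$D_{\rm KL}(p\|q)\le\frac{8\delta^2N}{(1-\delta)^2},\qquad D_{\rm TV}(p,q)\le\frac{2\delta\sqrt N}{1-\delta}.$$

Part (b) can be informative for arbitrarily long responses, provided that most tokens are nearly determined by their prefixes.

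### 3.4 The Optimal Rate Under Both Assumptions

**Upper bound.** Assumption 2 gives $|h_t|\le2C$. By Hoeffding's lemma,
$$1=\mathbb E_{t-1}e^{-h_t}\le\exp(-\mathbb E_{t-1}h_t+2C^2).$$
Thus $K\le2C^2L$, and Pinsker's inequality gives $D_{\rm TV}(p,q)\le C\sqrt L$. Theorem 1 supplies the other bound, $2\delta\sqrt L$.

**Lower bound.** Fix $\delta,C>0$ and an integer $L\ge2$. Take $\mathcal Y=\{\pm1\}^L$, a uniform reference and $r=0$, so that $q=\pi_{\rm DPO}=\pi_{\rm ref}$. Let $\eta=\frac12\min(\delta,C,1)$ and $n=\lfloor L/2\rfloor$. Set
$$\epsilon_{2i-1}=\eta\,y^{2i-1},\qquad\epsilon_{2i}=-\eta\,y^{2i-1}\qquad(1\le i\le n),$$
and $\epsilon_L=0$ if $L$ is odd. These weights are positive and normalized, and they satisfy Assumption 1.

No weight depends on a later token, so $F$ is a sum of expected next-token costs. At an even or unpaired position, the cost is a positive multiple of the KL divergence from uniform. At position $2i-1$, choosing the sign $\sigma$ with probability $(1-\mu\sigma)/2$ costs
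$$\psi(\mu)=\tfrac12(1+\eta)(1-\mu)\log(1-\mu)+\tfrac12(1-\eta)(1+\mu)\log(1+\mu).$$
This function is strictly convex, and
$$\psi'(\mu)=\operatorname{artanh}\mu-\eta-\tfrac\eta2\log(1-\mu^2).$$
Clearly $\psi'(\eta)>0$. Since $\eta/2\le\frac14$, we also have $\psi'(\eta/2)\le\eta\,(\frac8{15}-1+\frac1{30})<0$. The minimizer $m$ of $\psi$ therefore lies in $[\eta/2,\eta]$.

The minimal cost at each position does not depend on the prefix. Hence $p$ has independent tokens, with mean $-m$ at the $n$ positions $2i-1$ and mean zero elsewhere. Assumption 2 holds because $|\log(1\pm m)|\le2m\le C$.

Let $k=2j+1$ be the largest odd integer not exceeding $\min(n,m^{-2})$, so that $k\ge\frac13\min(n,m^{-2})$. Let $P(\mu)$ be the probability that $k$ independent signs of mean $-\mu$ have a negative sum. For $0\le\mu\le m$,
$$P'(\mu)=\frac k2\binom{2j}j4^{-j}(1-\mu^2)^j\ge\frac k2\cdot\frac1{\sqrt{2k}}\cdot\frac12.$$
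Consequently $D_{\rm TV}(p,q)\ge P(m)-P(0)\ge\frac1{10}\min(1,m\sqrt n)$. Substituting $m\ge\frac14\min(\delta,C,1)$ and $n\ge L/3$ completes the argument.

**Theorem 4 (Optimal Rate).** *For nonnegative weights, Assumptions 1 and 2 imply*
$$D_{\rm TV}(p,q)\le\min\{1,\ \min(2\delta,C)\sqrt L\}.$$
*Conversely, let $\delta,C>0$ and let $L\ge2$ be an integer. There is an instance with positive normalized weights and responses of length $L$ that satisfies both assumptions and has*
$$D_{\rm TV}(p,q)\ge\tfrac1{70}\min\{1,\ \min(\delta,C)\sqrt L\}.$$

When the three expected lengths in (2) agree, the ratio of $\min(2\delta,C)\sqrt L$ to the bound (2) is $\min\{\sqrt{\delta/C},\frac12\sqrt{C/\delta}\}$. This ratio is always below one, and it tends to zero as $\delta/C$ tends to zero or to infinity. For unequal lengths, the ratio is at most $2\sqrt2$ times as large.

### 3.5 Optimality of the Constants

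Both constructions below have $\delta<1$ and $r=0$, so $q=\pi_{\rm ref}$.

**The constant $\frac12$.** Fix positive integers $n$ and $T$, and let the reference generate fair signs. Write $S_t=y^1+\dots+y^t$. Let $\tau$ be the first time that $|S_t|=n$, or $T$ if that comes earlier. A response consists of these $\tau$ signs followed by $n$ more. Set $\epsilon_t=\delta y^t$ for $t\le\tau$, and $\epsilon_t=-\delta S_\tau/n$ on the last $n$ tokens. The weights are normalized and satisfy Assumption 1.

The last $n$ weights are determined by their prefixes, so
$$M=\delta\sum_{t\le\tau}(y^t-\mathbb E_{t-1}y^t).$$
Let $\delta\to0$. Theorem 1 gives $p\to q$ on this fixed finite set, so all the conditional means tend to zero. Theorem 2 then gives
$$\frac{D_{\rm TV}(p,q)}{\delta\sqrt L}\longrightarrow\frac{\mathbb E_q|S_\tau|}{2\sqrt{\mathbb E_q\tau+n}}.$$
A simple random walk reaches $\pm n$ in expected time $n^2$. As $T\to\infty$, the right side therefore tends to $n/(2\sqrt{n^2+n})$, which approaches $\frac12$ as $n$ grows.

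**The constant $\kappa(\delta)$.** Fix $0<\delta<1$ and $0<z<z_\delta$, so that $\gamma=\delta z-\log\cosh z>0$. Let $L$ be even and $\mathcal Y=\{\pm1\}^L$. The reference has independent tokens with $q_t=e^{zy^t}/(2\cosh z)$. Let $B=\{y:\sum_ty^t=0\}$, and set
$$\epsilon_t(y)=\delta\,y^t\,\mathbf 1_B(y).$$
These weights are normalized and satisfy Assumption 1.

Let $\rho$ be the uniform distribution on $B$. Then
$$F(\rho)=\mathbb E_\rho\sum_t(1+\delta y^t)\big(\log(2\rho_t)+\log\cosh z-zy^t\big).$$
Flipping all signs shows that $\mathbb E_\rho[y^t\log(2\rho_t)]=0$. Since $\sum_ty^t=0$ on $B$, it follows that
$$F(p)\le F(\rho)=\log\frac{2^L}{|B|}-\gamma L\le\log(L+1)-\gamma L.$$
For large $L$, this is at most $-2\gamma L/3$.

Outside $B$ all weights equal one, and (5) becomes $\log(p(y)/q(y))=F(p)-M(y)$. Every $y\notin B$ therefore has either $|M(y)|\ge\gamma L/3$ or $p(y)\le e^{-\gamma L/3}q(y)$. By (4) and Chebyshev's inequality,
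$$p(B^c)\le\frac{9\delta^2}{\gamma^2L}+e^{-\gamma L/3}\longrightarrow0.$$
On the other hand, $q(B)=|B|(2\cosh z)^{-L}\le(\cosh z)^{-L}$. The data processing inequality for the event $B$ gives
$$K\ge p(B)\,L\log\cosh z-\log2.$$
Let $L\to\infty$, and then let $z\uparrow z_\delta$. Since $\log\cosh z_\delta=\kappa(\delta)$, this matches Theorem 3(a).

**Theorem 5 (Optimal Constants).** *Consider instances with normalized weights that satisfy Assumption 1.*

*(a) There are no constants $c<\frac12$ and $c'<\infty$ such that $D_{\rm TV}(p,q)\le c\,\delta\sqrt L+c'\delta^2L$ for all $\delta\in(0,1)$ and all such instances.*

*(b) For each $\delta\in(0,1)$, the supremum of $D_{\rm KL}(p\|q)/L$ over such instances equals $\kappa(\delta)$.*

Because $\kappa(\delta)\to\infty$ as $\delta\uparrow1$, the condition $\delta<1$ is necessary for any KL bound per token that depends on $\delta$ alone.

## 4 Related Work

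**Token-weighted Preference Optimization.** Rafailov et al. (2024) derive DPO in a token-level decision process. Li et al. (2024, Appendix A.4) extend that derivation to a coefficient $\beta_t$ that varies across positions. The exactness of prefix-dependent weights noted after Theorem 1 is essentially this known observation. More recently, Zhao et al. (2026) present their weighted loss as an approximation to a token-specific KL objective, and Dutulescu et al. (2026) present theirs as a contrastive surrogate. The closest work is Huang et al. (2026), from which we take the objective, equation (1), the two assumptions and the question itself.

**Distances between sequential laws.** Controlling total variation by accumulated conditional Hellinger distances goes back at least to Kabanov et al. (1986). Subadditivity of the squared Hellinger distance up to a constant is due to Jayram (2009) and Foster et al. (2024). Lemma 3 is an inequality of this known type, and we include a proof to obtain an explicit constant. Inequality (6) is the usual Fenchel inequality for entropy. The existence part of Lemma 1 applies the classical fact that a continuous face-preserving map of a simplex is onto.

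## 5 Conclusion

The distance between the TwDPO heuristic policy and the true optimum is at most linear in the deviation of the weights, whatever the reward and the reference model. Under the two assumptions of Huang et al., we determined its worst-case order in $\delta$, $C$ and $L$ simultaneously. For normalized weights with $\delta<1$, we also determined the optimal leading constant in total variation and the exact worst-case KL divergence per token.

## Limitations

Like (2), our results concern exact solutions and weights that are fixed functions of the prompt and the response. They do not cover finite-sample training, or the dependence of AttentionPO's weights on the other response in a pair. The attention weights reported by Huang et al. are far from uniform, and we do not claim that our bounds are numerically informative for those experiments. Theorem 4 shows that no bound in terms of $\delta$, $C$ and $L$ alone can be arbitrarily small once $\min(\delta,C)\sqrt L\ge1$. We have not optimized the constants $2$, $7$, $8$ and $1/70$.

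## Appendix A. Existence and Uniqueness of the Heuristic Policy

We prove Lemma 1. Let $w_{\min}>0$ be the smallest weight.

**Existence.** Define $G_y(\pi)=\prod_t\pi_t^{w_t(y)}$ if $\pi(y)>0$, and $G_y(\pi)=0$ otherwise. This function is continuous on the simplex, because $G_y(\pi)\le\pi(y)^{w_{\min}}$. Hence
$$\Gamma_y(\pi)=\frac{G_y(\pi)}{\sum_{y'}G_{y'}(\pi)}$$
defines a continuous map $\Gamma$ of the simplex to itself that preserves supports. Let $\nu$ be the full-support distribution with $\nu(y)\propto e^{r(y)/\beta}G_y(\pi_{\rm ref})$. Equation (1) holds for some $Z$ exactly when $\Gamma(q)=\nu$.

We use the lemma of Knaster et al. (1929): if closed sets $E_y$ are such that, for each nonempty $I\subseteq\mathcal Y$, the face spanned by $I$ lies in $\bigcup_{y\in I}E_y$, then all the sets $E_y$ have a common point.

Take $E_y=\{\pi:\Gamma_y(\pi)\ge\nu(y)\}$. If $\pi$ is supported on $I$, then $\sum_{y\in I}\Gamma_y(\pi)=1\ge\nu(I)$, so the covering condition holds. A common point $q$ satisfies $\Gamma(q)\ge\nu$ coordinatewise, and hence $\Gamma(q)=\nu$. It has full support because $\Gamma$ preserves supports.

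**Uniqueness.** If $q$ and $q'$ both solve (1), then $\sum_tw_t\log(q'_t/q_t)$ equals the same constant $c$ for every $y$. Suppose that $q\ne q'$, and choose a shortest prefix $s$ at which their next-token distributions differ. All log-ratios along $s$ vanish.

Extend $s$ by a token with positive log-ratio. Then complete the response using tokens with nonnegative log-ratio, which exist at every proper prefix. This response gives $c>0$. The same construction with the opposite signs gives $c<0$, a contradiction. Thus $q=q'$, and (1) determines $Z$. ∎

## Appendix B. Gradient Analysis

We prove Lemma 2.

**Full support.** Suppose that $p$ does not have full support. Then there are a prefix $s$ and an admissible token $b$ with $p(s)>0$ and $p(b\mid s)=0$. At $s$, give $b$ probability $\theta$ and multiply the other probabilities by $1-\theta$. After $sb$, follow $q$.

The contribution to $F$ of the responses that do not extend $sb$ changes by $O(\theta)$. The responses that extend $sb$ have total mass $\theta p(s)$. Their log-ratio at $b$ is $\log\theta+O(1)$, and their other log-ratios are finite and do not depend on $\theta$. The change in $F$ is therefore at most
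$$p(s)\,w_{\min}\,\theta\log\theta+O(\theta).$$
This is negative for small $\theta$, which contradicts the minimality of $F(p)$.

**Stationarity.** Regard $F$ as a function of positive masses $\pi(y)$. For each prefix $s$, including the empty one, let $\pi(s)$ be the total mass of its extensions. Then
$$F(\pi)=\sum_y\pi(y)\sum_tw_t(y)\big[\log\pi(y^{\le t})-\log\pi(y^{<t})-\log q_t\big].$$
Differentiate with respect to $\pi(y)$ at $\pi=p$. The outer factor contributes $\sum_tw_t\log(p_t/q_t)$. For each $t\le|y|$, the first logarithm contributes
$$\sum_{y'\text{ extending }y^{\le t}}\frac{p(y')\,w_t(y')}{p(y^{\le t})}=\mathbb E_tw_t,$$
and the second likewise contributes $-\mathbb E_{t-1}w_t$. No term with $t>|y|$ contributes, because $\mathcal Y$ is prefix-free. Thus
$$\frac{\partial F}{\partial\pi(y)}(p)=\sum_tw_t\log\frac{p_t}{q_t}+M(y).$$
Since $p$ is an interior minimizer on the simplex, this derivative is the same for all $y$. Averaging under $p$ and using $\mathbb E_pM=0$ shows that its value is $F(p)$. This is (5). ∎
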